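# Outliers in coVariance Neural Networks: The Exact Influence of $k$ Samples on a coVariance Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

coVariance neural networks (VNN) filter data with functions of a sample covariance matrix. Their stability theory covers small random errors in this matrix. We ask what happens when $k$ samples are changed arbitrarily. For a coVariance filter with any continuous frequency response, the answer is an identity. The largest possible $(kd+1)$-th eigenvalue of the change in the filter equals twice the error of best uniform approximation of the response by rational functions of degree $d$. A second identity treats inserted samples and contains a sharp quantitative form of Loewner's theorem on operator monotone functions. For deep VNNs with bounded responses, odd hidden activations and Gaussian inputs, we deduce that $k$ outliers have a vanishing effect when the top $k$ principal components explain a vanishing fraction of the variance. This condition is necessary in the worst case. With ReLU activations, one outlier can shift the prediction by a constant in every dimension.

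## 1 Introduction

Sihag, Mateos, McMillan and Ribeiro [1] introduced VNNs as graph neural networks whose graph is a sample covariance matrix. They showed that VNNs are stable to sampling error, which can be an advantage over principal component analysis (PCA). They also distinguished this stability from the robustness to outliers sought in robust PCA [4], which they did not study.

This leaves a natural question: *how much of a VNN can a few arbitrary samples change?* One sample can move the sample covariance by any amount in operator norm, so a bound proportional to the size of the perturbation gives no answer. We instead count the directions in which a filter can be moved by a given amount. This count can be determined exactly.

### 1.1 Outliers and Rational Functions

Let $x_1,\dots,x_n\in\mathbb R^m$, and let $\bar x_j$ be the mean of the first $j$ samples. For $k<n$, the sample covariance $\hat C_n=\frac1n\sum_i(x_i-\bar x_n)(x_i-\bar x_n)^{\mathsf T}$ satisfies

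$$
\hat C_n=S+\sum_{j=n-k+1}^{n}\frac{j-1}{jn}(x_j-\bar x_{j-1})(x_j-\bar x_{j-1})^{\mathsf T},\qquad S=\frac{n-k}{n}\hat C_{n-k}. \tag{1}
$$

The matrices that the last $k$ samples can add to the clean part $S$ are therefore exactly the positive semidefinite matrices of rank at most $k$.

A filter with a rational frequency response of low degree turns a low-rank change into another low-rank change [5]. Closeness to such a response is thus sufficient for robustness. We show that it is also necessary, with no loss in the degree or the constant.

### 1.2 Contributions

**Robustness of coVariance filters:** We determine the worst case of every eigenvalue of the change caused by replacing $k$ samples (Theorem 2). We derive this from an identity for inserted samples (Theorem 1), whose proof rests on an alternation theorem for rational functions of bounded signature. One consequence is an exact formula for the distance from a function to the operator monotone functions.

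**Robustness of VNNs:** We bound the effect of $k$ outliers on a deep VNN by a quantity that involves neither their magnitude nor an eigengap (Theorem 3). For each individual filter and input covariance, the bound is sharp up to a logarithm.

**Examples:** We compute the exact influence of outliers on thresholded PCA. We also show that the network bound fails for ReLU activations.

### 1.3 Related Work

**VNNs:** The stability results in [1] and its successors [2, 3] control sampling error through the size of $\hat C_n-C$, where $C$ is the true covariance. Our passage from filters to networks adapts the layerwise argument used in [1, 16].

**Low-rank updates:** Bernstein and Van Loan [5] proved that a rank-one update changes a rational matrix function of degree $d$ by a matrix of rank at most $d$. Beckermann, Cortinovis, Kressner and Schweitzer [6, Theorem 4.5] bound the error of a low-rank approximation to $h(B)-h(A)$ by four times a rational approximation error. Related singular value bounds are due to Beckermann and Townsend [7] and Nazarov and Peller [8]. Our upper bounds refine the argument of [5, 6] by tracking signs. To our knowledge, the matching lower bounds are new. The resulting identities resemble the Adamyan–Arov–Krein theorem [9], which concerns Hankel operators and meromorphic approximation.

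**Matrix monotonicity and alternation:** Rank-one updates with interlacing spectra are a classical tool in Loewner's theory [10]; see Heinävaara [11]. Sparr [12] proved Loewner's theorem by duality. Our construction places the two spectra at the alternation points of a best rational approximant. The alternation argument extends the classical one of Chebyshev and Achieser [13].

## 2 coVariance Filters on Corrupted Data

Fix a spectral range $I=[\alpha,\beta]$ with $0\le\alpha<\beta\le\infty$. A *frequency response* is a continuous function $h:I\to\mathbb R$. The *coVariance filter* $h(A)$ applies $h$ to the eigenvalues of $A$.

The polynomial filters of [1] are covered by taking $\beta<\infty$. To allow outliers of any magnitude, we take $\beta=\infty$ and require $h$ to have a finite limit at infinity. A polynomial held constant beyond a cutoff is an example.

**Definition 1 (Insertion and Replacement).** Let $A,B$ be real symmetric $m\times m$ matrices with spectra in $I$.

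- $(A,B)$ is a *$k$-insertion* if $B-A\succeq0$ has rank at most $k$.
- $(A,B)$ is a *$k$-replacement* if $A=S+E$ and $B=S+E'$, where $S,E,E'\succeq0$ and $E,E'$ have rank at most $k$.

When $n>m+k$, equation (1) shows that $k$-replacements are exactly the pairs of sample covariances, with spectra in $I$, of datasets that differ in at most $k$ samples. Every insertion is a replacement.

We write $\Delta=h(B)-h(A)$, and $\mu_j(\Delta)$ for its $j$-th largest eigenvalue.

**Definition 2 (Signature).** Let $r=P/Q$ be a real rational function in lowest terms, of degree $d=\max(\deg P,\deg Q)$. Its Bézout matrix $(b_{ij})$ is defined by

$$
\frac{P(x)Q(y)-P(y)Q(x)}{x-y}=\sum_{i,j=0}^{d-1}b_{ij}x^iy^j. \tag{2}
$$

This symmetric matrix is nonsingular [14]. The *signature* of $r$ is $(p,q)$ if the matrix has $p$ positive and $q$ negative eigenvalues. Thus $p+q=d$.

For example, $t$, $-t$ and $t^2$ have signatures $(1,0)$, $(0,1)$ and $(1,1)$. We compare signatures componentwise.

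**Definition 3 (Approximation Errors).** With $r$ ranging over real rational functions that have no pole in $I$, set

$$
\rho_d(h)=\inf_{\deg r\le d}\ \sup_I|h-r|,\qquad 
\rho_{p,q}(h)=\inf_{\operatorname{sig} r\le(p,q)}\ \sup_I|h-r|.
$$

Weierstrass' theorem in the variable $t/(1+t)$ gives $\rho_d(h)\to0$.

## 3 Robustness Analysis

We begin with filters, and then use the result to treat networks.

### 3.1 Robustness of coVariance Filters

**Theorem 1 (Inserted Samples).** Let $p,q\ge0$, $1\le i\le k$ and $m\ge k(p+q+1)$. For every frequency response $h$,

$$
\sup_{k\text{-insertions}}\ \max\{\mu_{kp+i}(\Delta),\ \mu_{kq+i}(-\Delta)\}=2\rho_{p,q}(h). \tag{3}
$$

**Theorem 2 (Replaced Samples).** Let $d\ge0$, $1\le i\le k$ and $m\ge k(2d+1)$. For every frequency response $h$,

$$
\sup_{k\text{-replacements}}\ \mu_{kd+i}(\Delta)=2\rho_d(h). \tag{4}
$$

In both theorems, the upper bound holds in every dimension, for those eigenvalues that exist. The supremum is attained if $\beta<\infty$.

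*Proof.* See Appendix C. ∎

We discuss three aspects of these identities.

**Number of corrupted directions:** Given $\varepsilon>0$, let $d_\varepsilon$ be the least $d$ with $\rho_d(h)\le\varepsilon$. In large dimension, the greatest number of eigenvalues of $\Delta$ that $k$ replaced samples can push above $2\varepsilon$ is exactly $kd_\varepsilon$. In particular, the rank of $\Delta$ is bounded independently of $m$ if and only if $h$ is rational.

**Ordinary clean data suffice:** The worst case in Theorem 1 does not need a specially designed clean dataset.

**Proposition 1.** Let $\beta<\infty$, and fix $h,p,q$ and $\varepsilon>0$. There is $\eta>0$ with the following property for all $k$ and $m$. If $A$ has at least $k$ eigenvalues in every subinterval of $I$ of length $\eta$, then some $k$-insertion $(A,B)$ satisfies

$$
\max\{\mu_{k(p+1)}(\Delta),\ \mu_{k(q+1)}(-\Delta)\}\ge2\rho_{p,q}(h)-\varepsilon .
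$$

*Proof.* See Appendix C. ∎

For standard Gaussian samples with $m/n\to c\in(0,1]$ and $k=o(m)$, the eigenvalue condition holds with probability tending to one on the Marchenko–Pastur support. The construction leaves eigenvalues outside that interval untouched.

**Monotonicity in the data:** Call $h$ *operator monotone* if $A\preceq B$ implies $h(A)\preceq h(B)$ in every dimension. For such a response, inserting samples never decreases the filter. Theorem 1 measures the failure of this property exactly.

**Corollary 1 (Quantitative Loewner Theorem).** Let $\mathcal M$ be the set of continuous operator monotone functions on $I$. Then

$$
\sup_{m}\ \sup_{A\preceq B}\ \mu_1\big(h(A)-h(B)\big)=2\inf_{g\in\mathcal M}\sup_I|h-g|=2\lim_{p\to\infty}\rho_{p,0}(h).
$$

*Proof.* Denote the left side by $\delta\ge0$. Weyl's inequality gives $\delta\le2\operatorname{dist}(h,\mathcal M)$. By Lemma 1 in Appendix A, rational functions of signature at most $(p,0)$ with no pole in $I$ belong to $\mathcal M$. Hence $\operatorname{dist}(h,\mathcal M)\le\rho_{p,0}(h)$.

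Now apply (3) with $k=1$ and $q=0$, and bound $\mu_{p+1}(\Delta)$ by Theorem 2. This gives $2\rho_{p,0}(h)\le\max\{2\rho_p(h),\delta\}$. Let $p\to\infty$. ∎

The case $\delta=0$ is Loewner's theorem in approximation form.

### 3.2 Robustness of coVariance Neural Networks

Consider a VNN with one input channel $z^0=x$, with $L$ layers, and with at most $F$ channels per layer:

$$
z_f^\ell=\sigma_\ell\Big(\sum_g h^\ell_{fg}(A)\,z_g^{\ell-1}\Big),\qquad \Phi_f(x;A)=z_f^L .
$$

**Assumption:** All responses satisfy $|h^\ell_{fg}|\le1$ on $I$, and all activations are $1$-Lipschitz. The hidden activations $\sigma_1,\dots,\sigma_{L-1}$ are odd.

The first two conditions are those of [1, Theorem 3]. The last holds for $\tanh$ and is vacuous when $L=1$.

The input is $x\sim\mathcal N(0,C)$, where $C\neq0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Expectations are over $x$ alone. Thus the outliers may depend on the clean data and on the network, but not on the test input. Define

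$$
\gamma_k(h)^2=4\sum_{j=1}^m\lambda_j\,\rho_{\lfloor (j-1)/(2k)\rfloor}(h)^2 . \tag{5}
$$

**Theorem 3 (Robustness of VNN).** Under the assumption above, every $k$-replacement and every output channel satisfy

$$
\big(\mathbb E\|\Phi_f(x;B)-\Phi_f(x;A)\|^2\big)^{1/2}\le LF^{L-1}\max_{\ell,f',g}\gamma_k(h^\ell_{f'g}). \tag{6}
$$

Conversely, for every response $h$, every $C$ and every $k\le m$,

$$
\sup_{k\text{-replacements}}\mathbb E\|\Delta x\|^2\ge\frac{\gamma_k(h)^2}{8\log_2(2m/k)}. \tag{7}
$$

*Proof.* See Appendix D. ∎

The bound can be read in terms of $\tau_k=(\lambda_1+\dots+\lambda_k)/\operatorname{tr}C$, the fraction of variance explained by $k$ principal components.

**Corollary 2 (Breakdown Threshold).** If $|h|\le1$ and $k\le m$, then for every $d\ge0$,

$$
4\rho_0(h)^2\,\tau_k\ \le\ \sup_{k\text{-replacements}}\frac{\mathbb E\|\Delta x\|^2}{\operatorname{tr}C}\ \le\ \frac{\gamma_k(h)^2}{\operatorname{tr}C}\ \le\ 8d\,\tau_k+4\rho_d(h)^2 . \tag{8}
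$$

Suppose also that $h$ is $M$-Lipschitz and is constant on the part of $I$ beyond a cutoff $\theta>0$. Then

$$
\gamma_k(h)^2\le16\pi M\theta\,\tau_k\operatorname{tr}C, \tag{9}
$$

and the order $M\theta\tau_k$ cannot be improved.

*Proof.* See Appendix D. ∎

Consequently, for every fixed VNN satisfying the assumption, the mean squared change divided by $\mathbb E\|x\|^2$ tends to zero as $\tau_k\to0$. For any nonconstant filter, this condition is necessary in the worst case.

For comparison, take $C=\mathrm{Id}$. The classical inequality $\|\Delta\|_F\le M\|B-A\|_F$ gives order $(M\theta)^2k/m$ when both spectra lie in $[0,\theta]$, and gives nothing for unbounded outliers. Inequality (9) gives order $M\theta k/m$ in both cases.

## 4 Examples

### 4.1 Thresholded PCA

Let $\Pi_A$ project onto the eigenvectors of $A$ whose eigenvalues exceed a threshold. Suppose the threshold lies in an interval $(a,b)$, with $a>0$, that both spectra avoid.

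Put $\Gamma=b/(b-a)$, and define $s>1$ by $(s+1)^2/(4s)=\Gamma$. Let $\zeta_d$ be the error of best uniform approximation of the sign function on $[-s,-1]\cup[1,s]$ by rational functions of degree at most $d$.

**Proposition 2.** Let $d\ge1$, $1\le i\le k$ and $m\ge k(2d+1)$. Over all $k$-replacements with spectra in $[0,a]\cup[b,\infty)$,

$$
\sup\mu_{kd+i}(\Pi_B-\Pi_A)=\zeta_d .
$$

*Proof.* See Appendix E. ∎

Upper bounds of this type follow from [7, Theorem 2.1]. The proposition gives the exact value. Zolotarev's formulas [7, Sections 3 and 4.2] show that

$$
\zeta_d\le4\exp\Big(-\frac{\pi^2d}{2\log(16\Gamma)}\Big),
$$

and that $\zeta_d\to1$ as $\Gamma\to\infty$ for each fixed $d$.

As the gap closes, one replaced sample can therefore move arbitrarily many directions almost entirely from the discarded subspace into the retained one. A polynomial coVariance filter of degree $K$ changes by rank at most $2K$, with or without a gap.

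### 4.2 ReLU Activations

The oddness assumption in Theorem 3 cannot be removed. Let $C=\mathrm{Id}$ and $I=[0,\beta]$ with $\beta<\infty$. Consider the two-layer VNN with responses $1$ and $t/\beta$, followed by the mean readout of [1]:

$$
y(x;A)=\frac1m\mathbf 1^{\mathsf T}\sigma\big(A\,\sigma(x)/\beta\big).
$$

Take any clean part $A$ with $\|A\|\le\beta/10$. Insert one sample so that $B=A+\frac{9\beta}{10m}\mathbf 1\mathbf 1^{\mathsf T}$.

For $\sigma(u)=u_+$, the inequality $(u+c)_+-u_+\ge c-|u|$ and Cauchy–Schwarz give

$$
\mathbb E\,[y(x;B)-y(x;A)]\ge\frac{9}{10\sqrt{2\pi}}-\frac1{10\sqrt2}>\frac14
$$

in every dimension. For $\sigma=\tanh$, inequality (6) bounds the root mean square change by $2\sqrt{2/m}$, for every $1$-replacement. The difference arises because ReLU features have a nonzero mean vector, and a single outlier can align with it.

## 5 Conclusions

The influence of $k$ arbitrary samples on a coVariance filter is determined, eigenvalue by eigenvalue, by best rational approximation of its frequency response. For VNNs with odd hidden activations, this gives robustness whenever the top $k$ principal components explain little variance. The guarantee is therefore weak for data dominated by one component.

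The filter identities require no distributional assumption. The network bound assumes centered Gaussian inputs and keeps the weights fixed, so it does not cover retraining on corrupted data. We do not claim that the factor $LF^{L-1}$ or the logarithm in (7) is optimal.

## Appendix A: Signatures and Low-Rank Updates

Let $K_r(x,y)=(r(x)-r(y))/(x-y)$. The polynomial (2) equals $Q(x)Q(y)K_r(x,y)$. If $r$ has signature $(p,q)$, then $K_r$ is a sum of $p$ terms $\phi(x)\phi(y)$ and $q$ terms $-\phi(x)\phi(y)$, with real functions $\phi$. By the law of inertia, no such representation has fewer terms of either sign. We use three consequences.

**(S1)** Signatures are subadditive under sums. Negation exchanges $p$ and $q$.

**(S2)** For real $z$, the function $c/(z-t)$ has kernel $c/((z-x)(z-y))$. Its signature is $(1,0)$ if $c>0$ and $(0,1)$ if $c<0$. A conjugate pair of nonreal simple poles has a kernel of the form $2\operatorname{Re}(\phi(x)\phi(y))$, and signature $(1,1)$. If a function of degree $d$ has $d$ simple finite poles, its signature is the sum of these contributions, by (S1) and $p+q=d$.

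**(S3)** Suppose $(P_\nu,Q_\nu)\to(P,Q)$ coefficientwise, all degrees are at most $D$, and $Q\neq0$. An upper bound on the signatures of $P_\nu/Q_\nu$ passes to $P/Q$. If $P/Q$ has degree exactly $D$, the signatures are eventually equal.

To see (S3), note that the $D\times D$ Bézout matrix depends continuously on the pair. A common factor $W$ multiplies (2) by $W(x)W(y)$, which does not change the numbers of positive and negative eigenvalues.

**Lemma 1.** Let $A,B$ be real symmetric with spectra in a compact interval $J$. Suppose $B-A$ has at most $k_+$ positive and $k_-$ negative eigenvalues. Let $r$ have signature $(p,q)$ and no pole in $J$. Then $r(B)-r(A)$ has at most $pk_++qk_-$ positive and at most $qk_++pk_-$ negative eigenvalues.

*Proof.* Perturb the denominator of $r$ so that it has $p+q$ simple roots. A small perturbation preserves the signature by (S3), and the conclusion passes to limits. We may therefore assume that $r$ is a constant plus simple partial fractions.

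For a real pole $z\notin J$, the matrices $X=z\,\mathrm{Id}-A$ and $Y=z\,\mathrm{Id}-B$ are definite with the same sign. Simultaneous diagonalization by congruence shows that $Y^{-1}-X^{-1}$ has the same inertia as $X-Y=B-A$. Thus $c/(z-t)$ contributes at most $(k_+,k_-)$ positive and negative eigenvalues if $c>0$, and at most $(k_-,k_+)$ if $c<0$.

A nonreal pair contributes $Z+Z^*$, where

$$
Z=c\,(z\,\mathrm{Id}-B)^{-1}(B-A)(z\,\mathrm{Id}-A)^{-1}
$$

has rank at most $k_++k_-$. The Hermitian form of $Z+Z^*$ vanishes on $\ker Z$. It therefore has at most $k_++k_-$ eigenvalues of each sign.

The numbers of positive and negative eigenvalues are subadditive, so (S2) completes the proof. ∎

The next lemma is classical; compare [11, Lemma 3.3].

**Lemma 2.** Let $a_1<b_1<a_2<\dots<a_N<b_N$ and $A=\operatorname{diag}(a_1,\dots,a_N)$. There is a nonzero real vector $v$ such that $A+vv^{\mathsf T}$ has eigenvalues $b_1,\dots,b_N$.

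*Proof.* Set $v_i^2=(b_i-a_i)\prod_{j\ne i}\frac{a_i-b_j}{a_i-a_j}$, which is positive. By partial fractions,

$$
\det(t\,\mathrm{Id}-A-vv^{\mathsf T})=\prod_j(t-a_j)\Big(1-\sum_i\frac{v_i^2}{t-a_i}\Big)=\prod_j(t-b_j).\qquad∎
$$

## Appendix B: Alternation with Bounded Signature

Here $J$ is any nondegenerate compact real interval, and approximation errors are taken on $J$.

**Lemma 3.** Let $h$ be continuous on $J$. The infimum $\rho=\rho_{p,q}(h)$ is attained by some $r$, with signature $(p',q')\le(p,q)$. If $\rho>0$, at least one of the following holds.

- **(+)** The error $h-r$ takes the values $-\rho,+\rho,\dots,-\rho,+\rho$ at $2(p+q'+1)$ increasing points.
- **(−)** The error $h-r$ takes the values $+\rho,-\rho,\dots,+\rho,-\rho$ at $2(p'+q+1)$ increasing points.

*Proof.* **Existence.** Take a minimizing sequence $P_\nu/Q_\nu$ with degrees at most $p+q$ and $\max_J|Q_\nu|=1$. For some constant $c$, we have $|P_\nu|\le c|Q_\nu|$ on $J$. A subsequence converges to a pair $(P,Q)$ with $Q\neq0$ and $|P|\le c|Q|$ on $J$.

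After cancellation, $r=P/Q$ has no pole in $J$. The inequality $|h-r|\le\rho$ holds outside a finite set, hence everywhere. By (S3), the signature of $r$ is at most $(p,q)$. From now on, $P/Q$ is in lowest terms.

**Counting alternations.** Put $e=h-r$, $d=p'+q'$, $a=p-p'$ and $b=q-q'$. The compact set $\{|e|=\rho\}$ splits into finitely many consecutive blocks of alternating sign. Let $\kappa\ge1$ be their number.

Negating $h$ and $r$ exchanges the two signature components and the two alternatives. We may therefore assume that the first block is negative.

Suppose both alternatives fail. Then $\kappa\le2d+2a+1$ and $\kappa-1\le2d+2b+1$. Hence

$$
\kappa-1\le2d+w,\qquad w=\min(2a,\,2b+1).
$$

Choose a polynomial $T$ of degree $\kappa-1$, with one simple root between each two consecutive blocks, such that $Te>0$ on all blocks. Note that $T<0$ everywhere to the left of $J$.

**An improving perturbation.** Choose a monic real polynomial $W$ of degree $w$ with simple roots, none shared with $Q$. Give it $\lfloor w/2\rfloor$ nonreal conjugate pairs of roots and, if $w$ is odd, one real root $z<\min J$. Then $W>0$ on $J$.

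Choose $R$ with $\deg R<w$ and $RQ^2\equiv T\pmod W$, taking $R=0$ if $w=0$. The polynomial $(T-RQ^2)/W$ has degree at most $2d$.

Consider the map $(U,V)\mapsto UQ-VP$ on pairs of polynomials of degree at most $d$. Its kernel is spanned by $(P,Q)$, because $P,Q$ are coprime and their maximal degree is $d$. By counting dimensions, it maps onto the polynomials of degree at most $2d$. We can therefore solve $UQ-VP=(T-RQ^2)/W$.

Uniformly on $J$,

$$
r_\varepsilon:=\frac{P+\varepsilon U}{Q+\varepsilon V}+\varepsilon\frac RW=r+\varepsilon\frac{T}{Q^2W}+O(\varepsilon^2).
$$

On a neighborhood of $\{|e|=\rho\}$, the function $T/(Q^2W)$ has the sign of $e$ and is bounded away from zero. Outside that neighborhood, $|e|$ is bounded away from $\rho$. Hence $\max_J|h-r_\varepsilon|<\rho$ for small $\varepsilon>0$.

**The signature of the perturbation.** By (S3), the first summand of $r_\varepsilon$ has signature $(p',q')$ for small $\varepsilon$.

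If $w=2a$, then $a\le b$. By (S1) and (S2), $R/W$ has signature at most $(a,a)\le(a,b)$.

If $w=2b+1$, then $b+1\le a$. The residue of $R/W$ at $z$ is

$$
\frac{T(z)}{Q(z)^2\,W'(z)}<0 .
$$

The corresponding partial fraction is thus $c/(z-t)$ with $c>0$. So $R/W$ has signature at most $(b+1,b)\le(a,b)$.

In both cases, (S1) shows that $r_\varepsilon$ has signature at most $(p,q)$. This contradicts the minimality of $\rho$. ∎

## Appendix C: Robustness of coVariance Filters

### Proof of Theorems 1 and 2

**Upper bounds.** For every rational $r$ with no pole in $I$,

$$
\big\|\Delta-(r(B)-r(A))\big\|\le2\sup_I|h-r|. \tag{10}
$$

For an insertion, apply Lemma 1 with $(k_+,k_-)=(k,0)$. If $r$ has signature at most $(p,q)$, then $r(B)-r(A)$ has at most $kp$ positive and $kq$ negative eigenvalues.

For a replacement, use $(k_+,k_-)=(k,k)$. If $\deg r\le d$, there are at most $kd$ eigenvalues of each sign.

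Weyl's inequality and (10) give both upper bounds.

For the lower bounds, we may assume that the approximation error is positive, since otherwise $A=B$ suffices. We first take $\beta<\infty$.

**Lower bound for insertion.** Let $r$ and $\rho$ be as in Lemma 3. Apply Lemma 2 to the alternation points, so that $A$ has the odd-numbered points as eigenvalues and $B=A+vv^{\mathsf T}$ has the even-numbered points.

In case (+), we have $(h-r)(A)=-\rho\,\mathrm{Id}$ and $(h-r)(B)=\rho\,\mathrm{Id}$. Therefore

$$
\Delta=r(B)-r(A)+2\rho\,\mathrm{Id}. \tag{11}
$$

These matrices have size $p+q'+1$. By Lemma 1, $r(B)-r(A)$ has at most $q'$ negative eigenvalues. Thus $\mu_{p+1}(\Delta)\ge2\rho$.

In case (−), the size is $p'+q+1$ and $-\Delta=r(A)-r(B)+2\rho\,\mathrm{Id}$. The matrix $r(A)-r(B)$ has at most $p'$ negative eigenvalues. Thus $\mu_{q+1}(-\Delta)\ge2\rho$.

In either case the size is at most $p+q+1$. Take the direct sum of $k$ copies, and pad both matrices with $\alpha\,\mathrm{Id}$ to reach size $m$. This proves (3). The construction works on any compact real interval.

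**Lower bound for replacement.** Let $g(t)=h(\alpha+t^2)$ on $J=[-\sqrt{\beta-\alpha},\sqrt{\beta-\alpha}]$. On a compact interval, the best real rational approximant of degree at most $2d$ exists and is unique [13]. For $g$ it is therefore even, so it is a rational function of $t^2$ of degree at most $d$. Hence

$$
\rho_{d,d}(g)\ge\rho_{2d}(g)=\rho_d(h).
$$

Apply the insertion construction to $g$ with $p=q=d$. It gives $X$ and $Y=X+vv^{\mathsf T}$, of size at most $2d+1$ and with spectra in $J$. One of the matrices $\pm(g(Y)-g(X))$ has $d+1$ eigenvalues that are at least $2\rho_d(h)$.

Put $u=v/\|v\|$ and $\Pi=\mathrm{Id}-uu^{\mathsf T}$. Since $X\Pi=Y\Pi$, we have $X\Pi X=Y\Pi Y$. With $S=\alpha\,\mathrm{Id}+X\Pi X$,

$$
A:=\alpha\,\mathrm{Id}+X^2=S+(Xu)(Xu)^{\mathsf T},\qquad 
B:=\alpha\,\mathrm{Id}+Y^2=S+(Yu)(Yu)^{\mathsf T}. \tag{12}
$$

This is a $1$-replacement with spectra in $I$, and $h(B)-h(A)=g(Y)-g(X)$. Exchange $A$ and $B$ if necessary, take $k$ copies, and pad as before. This proves (4).

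**Unbounded range.** Let $\beta=\infty$ and $\psi(t)=t/(1+t)$. Composition with $\psi$ preserves degrees. It also preserves signatures, because

$$
K_{r\circ\psi}(x,y)=\frac{K_r(\psi(x),\psi(y))}{(1+x)(1+y)} .
$$

Thus $h\circ\psi^{-1}$ has the same approximation errors on $[\psi(\alpha),1]$ as $h$ has on $I$.

Take the extremal matrices $S,A,B$ constructed above for this compact interval, with $S=A$ for an insertion. Replace each of them, say $Z$, by

$$
\psi^{-1}\big((1-\varepsilon)Z+\varepsilon\,\psi(\alpha)\,\mathrm{Id}\big).
$$

The function $\psi^{-1}(u)=u/(1-u)$ has signature $(1,0)$. By Lemma 1, the differences $A-S$ and $B-S$ remain positive semidefinite of rank at most $k$. Letting $\varepsilon\to0$ gives both lower bounds. ∎

### Proof of Proposition 1

We may assume $\rho_{p,q}(h)>0$. Take $r$ and the alternation points from Lemma 3. Choose $\eta$ smaller than half their minimum spacing, and so small that $h-r$ varies by at most $\varepsilon$ on intervals of length $\eta$.

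For each odd-numbered point, select $k$ orthonormal eigenvectors of $A$ with eigenvalues within $\eta$ of that point. Arrange these vectors into $k$ groups, each with one vector per point. The groups span orthogonal invariant subspaces of $A$.

On each subspace, interlacing with the even-numbered points is preserved. Lemma 2 gives a positive rank-one update with exactly those points as eigenvalues. Equation (11), or its counterpart in case (−), then holds on that subspace up to an error of norm at most $\varepsilon$. The sum of the $k$ updates is the required insertion. ∎

## Appendix D: Robustness of VNNs

**Lemma 4.** Let $z:\mathbb R^m\to\mathbb R^m$ be odd and $K$-Lipschitz. Every $k$-replacement satisfies $\mathbb E\|\Delta z(x)\|^2\le K^2\gamma_k(h)^2$.

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Delta$. The upper bound in Theorem 2, applied to $(A,B)$ and to $(B,A)$, gives $s_{2kd+1}\le2\rho_d(h)$.

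Oddness gives $\mathbb Ez(x)=0$. The Gaussian Poincaré inequality [15] states that $\operatorname{Var}f(x)\le\mathbb E\,\nabla f^{\mathsf T}C\,\nabla f$ for Lipschitz $f$. Apply it to each coordinate of $\Delta z$, and let $G$ be the Jacobian of $z$. Von Neumann's trace inequality and $\|G\|\le K$ then give

$$
\mathbb E\|\Delta z(x)\|^2\le\mathbb E\operatorname{tr}(\Delta^2GCG^{\mathsf T})\le K^2\sum_js_j^2\lambda_j\le K^2\gamma_k(h)^2.\qquad∎
$$

### Proof of Theorem 3

**Upper bound.** Let $\gamma$ be the maximum in (6). Let $e_\ell$ be the largest root mean square change of a channel in layer $\ell$. Lemma 4 gives $e_1\le\gamma$.

For $1\le\ell<L$, each map $x\mapsto z_g^\ell(x;A)$ is odd and $F^{\ell-1}$-Lipschitz. Split the change in each filtered channel as

$$
h(B)z(x;B)-h(A)z(x;A)=h(B)\big(z(x;B)-z(x;A)\big)+\Delta z(x;A).
$$

Lemma 4 yields $e_\ell\le F(e_{\ell-1}+F^{\ell-2}\gamma)$ for $\ell\ge2$. By induction, $e_\ell\le\ell F^{\ell-1}\gamma$.

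**Lower bound.** Denote the supremum in (7) by $\Omega$. Put $\Lambda(j)=\sum_{i\le\min(j,m)}\lambda_i$. Since the $\lambda_i$ decrease, $\Lambda(cj)\le c\Lambda(j)$ for positive integers $c$.

Orthogonal conjugation preserves replacements. We may thus align the leading eigenvectors of $\Delta$ in Theorem 2 with those of $C$. This gives

$$
\Omega\ge4\rho_d(h)^2\,\Lambda(k'(d+1))\qquad\text{whenever }1\le k'\le k\text{ and }k'(2d+1)\le m. \tag{13}
$$

Take $k'=\lceil k/2\rceil$ and $D=\lfloor(m-1)/(2k)\rfloor$. The dimension condition holds for $d=0$ because $k\le m$. For $1\le d\le D$, it holds because $k'(2d+1)\le2kd+1\le m$.

Group the terms of (5) by their degree $d=\lfloor(j-1)/(2k)\rfloor$, into blocks $2^u-1\le d\le2^{u+1}-2$. All indices in block $u$ satisfy $j\le8k'2^u$. By (13), a nonempty block contributes at most

$$
4\rho_{2^u-1}(h)^2\cdot8\Lambda(k'2^u)\le8\Omega .
$$

There are at most $1+\log_2(D+1)\le\log_2(2m/k)$ nonempty blocks. ∎

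### Proof of Corollary 2

The first inequality in (8) is (13) with $d=0$ and $k'=k$. The second is Lemma 4. For the third, the first $2kd$ terms of (5) contribute at most $8d\Lambda(k)$. The remaining terms contribute at most $4\rho_d(h)^2\operatorname{tr}C$.

For (9), extend $h$ by constants to $[0,\infty]$. As a function of $u=(t-\theta)/(t+\theta)\in[-1,1]$, it is $2M\theta$-Lipschitz. Jackson's theorem [13] states that a $K$-Lipschitz function on $[-1,1]$ is within $\pi K/(2d+2)$ of a polynomial of degree at most $d$. Therefore

$$
\sum_{d\ge0}\rho_d(h)^2\le\sum_{d\ge0}\min\Big(1,\frac{\pi M\theta}{d+1}\Big)^2\le\int_0^\infty\min\Big(1,\frac{\pi M\theta}{y}\Big)^2dy=2\pi M\theta .
$$

Each group of $2k$ eigenvalues in (5) sums to at most $2\Lambda(k)$, which proves (9).

For sharpness, take $C=\mathrm{Id}$, $I=[0,\theta]$ and $h(t)=\cos(Mt)$ with $M\theta=\pi(d+1)$. An approximant with error below $1$ must change sign $d+1$ times, so $\rho_d(h)=1$. For $m\ge k(2d+1)$, inequality (13) gives $\Omega/\operatorname{tr}C\ge(4/\pi)M\theta\tau_k$. ∎

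## Appendix E: Thresholded PCA

### Proof of Proposition 2

We use Zolotarev's theorem; see [7, Section 3]. The best approximant $\tilde r$ to the sign function on $[-s,-1]\cup[1,s]$ has degree $d$ and no pole in $[-s,s]$. Its error attains $\pm\zeta_d$ with alternating signs at $2d+2$ points of these two intervals.

By the choice of $s$, a real Möbius map $\varphi$ sends $0,a,b,\infty$ to $-s,-1,1,s$. Put $r=(1+\tilde r\circ\varphi)/2$. This function has degree $d$ and no pole in $[0,\infty]$. It approximates the PCA response within $\zeta_d/2$ on both spectra. Lemma 1 and Weyl's inequality give the upper bound.

For the lower bound, let $t_1<\dots<t_{2d+2}$ be the alternation points in $[0,a]\cup[b,\infty]$. If the last is infinite, move it to a large finite value, which changes the error there arbitrarily little. Apply Lemma 2 to the $4d+2$ points

$$
-\sqrt{t_{2d+2}}<\dots<-\sqrt{t_2}<\sqrt{t_1}<\sqrt{t_2}<\dots<\sqrt{t_{2d+1}} .
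$$

Square the resulting matrices as in (12), with $\alpha=0$. This gives a $1$-replacement of size $2d+1$ whose spectra avoid $(a,b)$. One spectrum consists of even-numbered points $t_j$ and the other of odd-numbered points. After exchanging $A$ and $B$ if necessary,

$$
\Pi_B-\Pi_A=r(B)-r(A)+\zeta_d\,\mathrm{Id}
$$

up to an arbitrarily small error.

By Lemma 1, $r(B)-r(A)$ has at most $d$ negative eigenvalues. Hence $\Pi_B-\Pi_A$ has $d+1$ eigenvalues that are at least $\zeta_d$, up to that error. Taking $k$ copies and padding with zeros completes the proof. ∎
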